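# Interaction Order and Sparsity Across Causal Orderings of General Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive distribution on binary variables can be written, in any ordering of the variables, as a sequence of logistic regressions with interactions. Practical structure learning methods keep only the interactions up to a fixed order $d$. We ask when this truncation can be exact in many orderings at once. We show that if a node has a regression of order $d$, then at most $O(d^7 2^d)$ of its parents have regressions of order $d$ both with and without that node as a predictor. This is optimal up to the polynomial factor. Consequently, the interaction order is bounded over all orderings if and only if the in-degree is. Moreover, only an $O_d(\log k/k)$ fraction of orderings can have order $d$ while giving a prescribed node $k$ parents. These results hold for every positive distribution, without faithfulness, genericity, or bounds on the coefficients. The main tool is a Nisan–Szegedy theorem for the logistic link, which we prove using heights of algebraic numbers.

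## 1 Introduction

Many methods for learning a directed acyclic graph (DAG) search over orderings of the variables, explicitly or through a differentiable acyclicity constraint, and regress each variable on its predecessors. For Gaussian data these regressions are linear in every ordering. A single model class is therefore correctly specified throughout the search, however dense the graph may be.

For binary data, Deng and Aragam (2025) give the corresponding exact description. Each ordering $\pi$ determines a DAG $G_\pi$ and logistic coefficients $\boldsymbol f_\pi$ that reproduce the distribution, provided that interactions of all orders are allowed. There are exponentially many such terms, so on large graphs their method BiNOTEARS estimates an ordering and then retains only first- and second-order terms. Other methods retain only first-order terms (Bello et al., 2022).

The interaction order of $\boldsymbol f_\pi$, however, depends on $\pi$. This suggests a basic question: *which binary distributions have low interaction order in every ordering, or in a substantial fraction of orderings?* Sparsity is one sufficient condition, since a node with $d$ parents has no interactions above order $d$. The Gaussian case suggests that there might also be dense examples, in which the parameters are tuned so that all high-order terms cancel.

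We show that such examples cannot be arbitrarily dense. Our contributions are the following.

1. We prove that if $\log u$ and $\log(1-u)$ are polynomials of degree $r$ on the Boolean cube, then $u$ has a decision tree of depth $O(r^7)$ (Theorem 1). We deduce that only $O(d^72^d)$ of the edges into a node can be reversed within the order-$d$ model (Theorem 2).
2. We characterize bounded interaction order in all orderings by bounded in-degree in all orderings, and show that an exponential loss between the two is unavoidable (Theorem 3). Under faithfulness, the condition says that each component of the moral graph is a subdivision of a graph of bounded size (Corollary 2).
3. We bound the fraction of orderings that have low order while giving a node many parents. For fixed $d$, the bound is sharp up to a logarithm (Theorem 4).

## 2 Related work

**Causal asymmetry in logistic models.** The closest earlier work is that of Janzing et al. (2009), who propose preferring orderings in which the conditionals have low order. For an OR gate with $m$ independent uniform inputs, they show that regressing an input on the remaining variables requires order $m-1$. Theorem 2 establishes an asymmetry of this kind for every low-order mechanism with many inputs, under every positive input distribution. Edge directions are known to be identifiable in generalized linear DAGs with continuous variables (Ye et al., 2022) and in certain mixed ordinal models (Mishra and Mitra, 2026). Deng et al. (2026) give finite-sample guarantees for first-order logistic DAGs in terms of a likelihood gap between orderings that are compatible with the model and those that are not. Theorem 4 bounds how many orderings can be compatible.

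**Marginalization of log-linear models.** Pairwise binary models are not closed under marginalization (Cox and Wermuth, 1994), although small symmetric systems can be (Marchetti and Wermuth, 2016). Stanghellini and Doretti (2019) relate marginal and conditional logistic coefficients, and Biswal et al. (2026) study the choice of ordering for truncated autoregressive Ising models. Our results concern individual distributions, so they must account for every possible cancellation among the parameters.

**Low-degree functions on the cube.** A Boolean function of degree $r$ has a decision tree of depth polynomial in $r$ (Nisan and Szegedy, 1994) and depends on $O(2^r)$ variables (Chiarelli et al., 2020). These arguments use the finiteness of the range. A bounded real function of low degree is in general only close to a function of few variables (Dinur et al., 2007). Theorem 1 gives an exact conclusion with no restriction on the number or spacing of the values. Its proof combines block sensitivity arguments of Nisan, Smolensky, and Szegedy (see Buhrman and de Wolf, 2002) with two known principles for the equation $x+y=1$: a gap principle for solutions of large height (Beukers and Schlickewei, 1996), and the scarcity of nearby solutions (Bombieri and Zannier, 1995; Beukers and Zagier, 1997).

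## 3 Preliminaries

Let $X=(X_1,\dots,X_p)$ have a strictly positive distribution $P$ on $\{0,1\}^p$, with marginals $P_S$. Every function $g:\{0,1\}^S\to\mathbb R$ has a unique expansion
$$
g(x)=\sum_{T\subseteq S}g_T\prod_{j\in T}x_j,\qquad g_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g(1_{T'}), \tag{1}
$$
where $1_{T'}$ is the indicator vector of $T'$. Its degree is the largest $|T|$ with $g_T\neq0$, and constants have degree zero. Write $\partial_i g=g|_{x_i=1}-g|_{x_i=0}$. Let $\operatorname{depth}(g)$ be the smallest depth of a decision tree that computes $g$ exactly by querying coordinates. Summing over the leaves shows that $\deg g\le\operatorname{depth}(g)$.

For $v\notin S$, the *regression* of $v$ on $S$ is
$$
L_{v|S}(x_S)=\log\frac{P(X_v=1\mid x_S)}{P(X_v=0\mid x_S)}=\partial_v\log P_{S\cup\{v\}}.
$$
Its *parent set* $\mathrm{PA}(v|S)$ consists of the variables on which it depends. Averaging over the other variables gives
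$$
L_{v|S'}=L_{v|S}\qquad\text{whenever }\ \mathrm{PA}(v|S)\subseteq S'\subseteq S. \tag{2}
$$

Given an ordering $\pi$, regress each variable on its predecessors. The coefficients and parent sets form the pair $(\boldsymbol f_\pi,G_\pi)$ of Deng and Aragam (2025).

**Definition 1 (Interaction order).** Let $\operatorname{ord}(\pi)$ be the largest degree of a regression in the ordering $\pi$. Taking maxima over all $v\notin S$, define
$$
D(P)=\max\deg L_{v|S},\qquad \operatorname{depth}(P)=\max\operatorname{depth}(L_{v|S}),\qquad \Delta(P)=\max|\mathrm{PA}(v|S)|.
$$

Every pair $(v,S)$ occurs in some ordering. Thus $D(P)=\max_\pi\operatorname{ord}(\pi)$, and $\Delta(P)$ is the largest in-degree of any $G_\pi$. Also, $D(P)\le d$ if and only if no marginal of $P$ has a log-linear interaction among more than $d+1$ variables.

Throughout, $d\geq1$ is an integer, $\psi(t)=\log(1+e^t)$, and
$$
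Q_d=10^8(d+1)^7,\qquad J_d=2^{d-1}Q_d .
$$
We have not optimized these constants. For $d=1$, one may replace $J_1$ by $3$ in every result (Appendix C.1).

## 4 Reversing an edge in a low-order model

### 4.1 Bayes' rule and the logistic link

Let $A=L_{v|S}$ and $i\in\mathrm{PA}(v|S)$. Call a set $R$ *admissible* for $i$ if
$$\mathrm{PA}(v|S)\setminus\{i\}\subseteq R\subseteq S\setminus\{i\}.$$
By (2), $\log P_{R\cup\{i,v\}}=\log P_{R\cup\{i\}}+x_vA-\psi(A)$. Applying $\partial_i$ yields
$$
L_{i|R\cup\{v\}}-L_{i|R}=x_v\,\partial_iA-\partial_i\psi(A). \tag{3}
$$
The left side is the change in the regression of $i$ when $v$ is moved in front of it. We therefore need to know when $A$ and $\psi(A)$ can both have low degree. If $u=e^A/(1+e^A)$, this amounts to asking that $\log u$ and $\log(1-u)$ have low degree.

**Theorem 1.** *Let $r\geq1$ and $u:\{0,1\}^m\to(0,1)$. If $\log u$ and $\log(1-u)$ have degree at most $r$, then $\operatorname{depth}(u)\le10^8r^7$.*

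Both hypotheses are needed, since $u=\exp(-1-\sum_jx_j)$ has depth $m$. Taking $u=(1+g)/3$ with $g$ Boolean recovers the polynomial relation between degree and depth of Nisan and Szegedy.

The difficulty is that the values of $u$ can be arbitrarily close together, so the usual approximation arguments give no bound. The proof first makes the values algebraic. It then compares them using all absolute values of a number field at once. In this metric, each value has at most six others nearby.

### 4.2 Few parents are reversible

**Definition 2 (Reversible parent).** Suppose $\deg L_{v|S}\le d$. A parent $i\in\mathrm{PA}(v|S)$ is *$d$-reversible* if, for some admissible $R$, both $L_{i|R}$ and $L_{i|R\cup\{v\}}$ have degree at most $d$.

Suppose that $\operatorname{ord}(\pi)\le d$ and that the last parent of $v$ in $\pi$ is not $d$-reversible. Then moving $v$ to any position before that parent raises the order above $d$.

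**Theorem 2.** *If $P>0$ and $\deg L_{v|S}\le d$, then at most $J_d$ parents in $\mathrm{PA}(v|S)$ are $d$-reversible. For every $d$, there is an example with $2^d-1$ reversible parents.*

The bound does not depend on $p$ or on the joint distribution of the parents. When the coefficients of $L_{v|S}$ are controlled, the high-order terms also stay away from zero.

**Corollary 1.** *For $0<\alpha\le\beta$ there is $c=c(d,\alpha,\beta)>0$ with the following property. Suppose $L_{v|S}$ has degree at most $d$ and coefficients in $[-\beta,\beta]$. Call a parent strong if it occurs in a term whose coefficient has magnitude at least $\alpha$. For all but at most $J_d$ strong parents $i$, and every admissible $R$, one of $L_{i|R}$ and $L_{i|R\cup\{v\}}$ has a term of degree greater than $d$ with coefficient of magnitude at least $c$.*

**Remark 1.** Theorem 2 compares regressions whose predictors differ by one variable. It does not make the DAG identifiable from all orderings together. Appendix C.2 gives two first-order representations of the same distribution, with arbitrarily large in-degree, in which every edge is reversed.

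## 5 Truncation across orderings

### 5.1 Low order in every ordering

**Theorem 3.** *For every $P>0$, we have $D(P)\le\operatorname{depth}(P)\le\Delta(P)$. Conversely, if $D(P)\le d$, then*
$$
\operatorname{depth}(P)\le Q_d\qquad\text{and}\qquad\Delta(P)\le J_d .
$$
*For every $N\ge2$ there is $P>0$ with $D(P)\le N+O(N/\log N)$ and $\Delta(P)\ge\lfloor(3/2)^N\rfloor$.*

Thus, if some node has $k$ parents in some ordering, then some ordering requires interactions of order $\log_2k-O(\log\log k)$. The logarithmic rate is best possible.

Under faithfulness the condition can be read from the graph. The *moral graph* of a DAG joins any two parents of a common child and forgets directions. For an undirected graph $H$, let $\Gamma(C)$ be the set of vertices outside $C$ with a neighbor in $C$. Let $\ell(H)$ be the maximum of $|\Gamma(C)|$ over nonempty connected vertex sets $C$.

**Corollary 2.** *Let $P>0$ be faithful to a DAG with moral graph $H$. Then $\Delta(P)=\ell(H)$. Moreover:*

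1. *If $D(P)\le d$, then $H$ has maximum degree at most $J_d$, and each component has at most $4J_d$ vertices of degree other than two.*
2. *If $H$ has maximum degree at most $s$, and each component has at most $s$ vertices of degree other than two, then $D(P)\le s^2+2$.*

Each component must therefore be a cycle or consist of boundedly many paths joined at their ends. Bounded degree of the true DAG is not enough, as a large binary tree shows. Faithfulness is needed for this graphical description (Appendix C.3).

### 5.2 Low order in a typical ordering

The next result shows that dense representations of low order are confined to a small fraction of orderings.

**Theorem 4.** *Let $P>0$, fix a node $v$ and an integer $k\ge2$, and let $\pi$ be a uniformly random ordering.*

1. *We have*
$$
\Pr\big[\operatorname{ord}(\pi)\le d\ \text{ and }\ v\text{ has at least }k\text{ parents in }G_\pi\big]\le\frac{J_d+\log k+2}{k}.
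$$
2. *Suppose there are $k$ variables, each of which is dependent on $X_v$ given every set of other variables. Then*
$$
\Pr[\operatorname{ord}(\pi)\le d]\le\frac{(J_d+1)(1+\log k)+2}{k}.
$$

The hypothesis of part 2 holds when $v$ has $k$ neighbors in a DAG to which $P$ is faithful. A single node of high degree then makes the order-$d$ model misspecified in almost every ordering.

**Remark 2.** For fixed $d$, both bounds are sharp up to the factor $\log k$. Take $k$ independent uniform causes and one effect $v$ with regression $\sum_jx_j$. With probability $1/(k+1)$ the effect comes last, and then the order is one and $v$ has $k$ parents.

## 6 Conclusion

Binary data have no dense counterpart of the Gaussian family: a fixed interaction order suffices in every ordering only when every ordering is sparse. On graphs with nodes of high degree, truncation is therefore an assumption about the causal ordering as well as about the mechanisms. This limits methods that truncate along an estimated ordering, and it supports the use of interaction order as evidence about direction.

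Two questions remain open. The largest $\Delta(P)$ compatible with $D(P)\le d$ lies between $(3/2)^{d-o(d)}$ and $2^{d+o(d)}$, and we do not know the correct base. We also do not know whether Theorem 4(1) has a version, uniform in $p$, that covers all nodes simultaneously.

## References

- A. Bankevich and D. Karpov (2011). Bounds of a number of leaves of spanning trees. arXiv:1111.3266.
- K. Bello, B. Aragam, and P. Ravikumar (2022). DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*.
- F. Beukers and H. P. Schlickewei (1996). The equation $x+y=1$ in finitely generated groups. *Acta Arith.* 78.
- F. Beukers and D. Zagier (1997). Lower bounds of heights of points on hypersurfaces. *Acta Arith.* 79.
- S. Biswal, M. Vuffray, and A. Lokhov (2026). Selecting optimal variable order in autoregressive Ising models. arXiv:2602.20394.
- E. Bombieri and U. Zannier (1995). Algebraic points on subvarieties of $\mathbb G_m^n$. *IMRN*.
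- H. Buhrman and R. de Wolf (2002). Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.* 288.
- J. Chiarelli, P. Hatami, and M. Saks (2020). An asymptotically tight bound on the number of relevant variables in a bounded degree Boolean function. *Combinatorica* 40.
- D. R. Cox and N. Wermuth (1994). A note on the quadratic exponential binary distribution. *Biometrika* 81.
- C. Deng and B. Aragam (2025). Differentiable structure learning and causal discovery for general binary data. arXiv:2509.21658.
- C. Deng, I. Lee, and B. Aragam (2026). Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667.
- I. Dinur, E. Friedgut, G. Kindler, and R. O'Donnell (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160.
- G. Hinton, S. Osindero, and Y. W. Teh (2006). A fast learning algorithm for deep belief nets. *Neural Comput.* 18.
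- D. Janzing, X. Sun, and B. Schölkopf (2009). Distinguishing cause and effect via second order exponential models. arXiv:0910.5561.
- S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20.
- G. Marchetti and N. Wermuth (2016). Palindromic Bernoulli distributions. *Electron. J. Stat.* 10.
- S. Mishra and U. Mitra (2026). On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942.
- N. Nisan and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.
- E. Stanghellini and M. Doretti (2019). On marginal and conditional parameters in logistic regression models. *Biometrika* 106.
- S. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- Q. Ye, A. Amini, and Q. Zhou (2022). Distributed learning of generalized linear causal networks. arXiv:2201.09194.

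## A Preliminary Technical Results

A *block* is a nonempty set $B$ of coordinates, and $x^B$ denotes $x$ with those coordinates flipped. A block is *sensitive* for $u$ at $x$ if $u(x^B)\ne u(x)$.

**Lemma 1.** *Let $F:\{0,1\}^m\to\mathbb R^n$ have coordinates of degree at most $r$, with $\|F\|_1\le\rho$ everywhere. If $B_1,\dots,B_b$ are disjoint blocks and $\|F(x^{B_j})-F(x)\|_1\ge\delta>0$ for all $j$, then $b\le32r^4\rho^2/\delta^2$.*

This is a vector-valued form of the Nisan–Szegedy bound on block sensitivity. Its independence of $n$ is essential below.

We next recall standard facts about a number field $\mathbb K$. At each place $\nu$, extend the corresponding usual or prime-adic absolute value of $\mathbb Q$, raise it to the power $[\mathbb K_\nu:\mathbb Q_\nu]/[\mathbb K:\mathbb Q]$, and call the result $|\cdot|_\nu$. Then:

- For $a\neq0$, all but finitely many $|a|_\nu$ equal one, and $\prod_\nu|a|_\nu=1$ (the product formula).
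- For a positive integer $n$, the product of $|n|_\nu$ is $n$ over the infinite places and $1/n$ over the finite places.
- We have $|a_1+\dots+a_n|_\nu\le\max_j|a_j|_\nu$ at finite places. At infinite places this holds with an extra factor $|n|_\nu$.

For $a,b\in\mathbb K^*$ define
$$
h(a,b)=\sum_\nu\log\max(1,|a|_\nu,|b|_\nu),\qquad \Lambda(a,b)=(\log|a|_\nu,\log|b|_\nu)_\nu .
$$
The product formula gives $\|\Lambda(a,b)\|_1=2\sum_\nu(\log^+|a|_\nu+\log^+|b|_\nu)$, and so
$$
2h(a,b)\le\|\Lambda(a,b)\|_1\le4h(a,b). \tag{4}
$$
For $t\in\mathbb K\setminus\{0,1\}$, put $\lambda(t)=\Lambda(t,1-t)$.

**Lemma 2.** *If $t\ne t'$, then $\|\lambda(t')-\lambda(t)\|_1\ge\frac12\|\lambda(t)\|_1-2\log2$.*

**Lemma 3.** *For each $t$, at most seven values $t'$, including $t$, satisfy $\|\lambda(t')-\lambda(t)\|_1<1/100$.*

These are the two known principles mentioned in Section 2, and we include their short proofs. The proof of Lemma 3 uses Dobrowolski's congruence method, as in Bombieri and Zannier (1995). Together they yield the main step.

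**Lemma 4.** *Under the hypotheses of Theorem 1, there is a point $x$ at which $u$ has at most $10^8r^5$ pairwise disjoint sensitive blocks.*

For a polynomial $A$ of degree at most $d$, let
$$
I(A)=\{i:\ \partial_iA\not\equiv0,\ \deg\partial_i\psi(A)\le d\}.
$$

**Lemma 5.** *Every function obtained from $A$ by fixing the variables outside $I(A)$ has depth at most $Q_d$. Moreover, $|I(A)|\le J_d$.*

This is the form in which Theorem 1 is applied.

## B Proofs

### B.1 Proof of Lemma 1

For $y\in\{0,1\}^b$, let $G(y)$ be the value of $F$ at $x$ after flipping each $B_j$ with $y_j=1$. The multilinear expansion of $G$ has degree at most $r$. Its values on $[0,1]^b$ are convex combinations of its values at the vertices, so $\|G\|_1\le\rho$ there.

Put $z_j=F(x^{B_j})-F(x)$. For $T\subseteq[b]$ and $\xi\in[-1,1]^n$, the polynomial $q(t)=\langle\xi,G(t1_T)\rangle$ has degree at most $r$ and satisfies $|q|\le\rho$ on $[0,1]$. Markov's inequality for polynomials gives
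$$
\Big|\Big\langle\xi,\sum_{j\in T}z_j\Big\rangle\Big|=|q'(0)|\le2r^2\rho .
$$
Hence $\|\sum_j\varepsilon_jz_j\|_1\le4r^2\rho$ for every choice of signs.

For independent uniform signs and real $a_j$, Khintchine's inequality (Szarek, 1976) and Cauchy–Schwarz give
$$
\mathbb E\Big|\sum_j\varepsilon_ja_j\Big|\ge\frac{1}{\sqrt2}\Big(\sum_ja_j^2\Big)^{1/2}\ge\frac1{\sqrt{2b}}\sum_j|a_j|.
$$
Apply this in each of the $n$ coordinates and sum. We obtain $b\delta/\sqrt{2b}\le4r^2\rho$, as required. ∎

### B.2 Proof of Lemma 2

Let $a=t'/t$ and $b=(1-t')/(1-t)$. Then $\Lambda(a,b)=\lambda(t')-\lambda(t)$ and $ta+(1-t)b=1$. If $a=b$, both equal one, contrary to $t\neq t'$. Furthermore,
$$
(a-b)\cdot(1,\,t,\,1-t)=(a-b,\ 1-b,\ a-1).
$$
By the product formula for $a-b$ and the triangle inequality,
$$
h(t,1-t)=\sum_\nu\log\max(|a-b|_\nu,|1-b|_\nu,|a-1|_\nu)\le\log2+h(a,b).
$$
By (4), $\|\lambda(t)\|_1\le4\log2+2\|\lambda(t')-\lambda(t)\|_1$. ∎

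### B.3 Proof of Lemma 3

To each such $t'$ attach the vector $(1,a,b)$, with $a,b$ as in B.2. By (4), $h(a,b)<1/200$. Since $ta+(1-t)b=1$, any three of these vectors are the rows of a singular matrix $M$.

Let $M^{(7)}$ be the entrywise seventh power of $M$, and let $w=\det M^{(7)}$. For a $3\times3$ matrix $Y$ of indeterminates, reduction modulo $7$ shows that
$$
\det Y^{(7)}=(\det Y)^7+7\,G(Y),
$$
where $G$ has integer coefficients and is homogeneous of degree seven in each row. Thus $w=7G(M)$.

Write $m_\nu=\prod_{j=1}^3\max(1,|a_j|_\nu,|b_j|_\nu)^7$. At finite places, $|w|_\nu\le|7|_\nu m_\nu$. At infinite places, the six-term expansion of the determinant gives $|w|_\nu\le|6|_\nu m_\nu$. If $w\neq0$, the product formula would give
$$
1\le\tfrac67\,e^{21/200}<1 .
$$
So $w=0$ for every triple, and the vectors $(1,a^7,b^7)$ lie in a common plane through the origin. Consequently, all the values $t'$ are roots of one nontrivial linear combination of $1$, $z^7$, and $(1-z)^7$. These polynomials are linearly independent in characteristic zero, so there are at most seven roots. ∎

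### B.4 Proof of Lemma 4

**Reduction to algebraic values.** By (1), the hypotheses say that for every $T$ with $|T|>r$,
$$
\prod_{T'\subseteq T}u(1_{T'})^{(-1)^{|T\setminus T'|}}=1,\qquad\prod_{T'\subseteq T}\big(1-u(1_{T'})\big)^{(-1)^{|T\setminus T'|}}=1. \tag{5}
$$
Treat the values of $u$ as unknowns. Impose (5), the inequalities $0<u(x)<1$, and, for each pair $x,y$, whichever of $u(x)=u(y)$ and $u(x)\ne u(y)$ holds for the given function. After clearing denominators, this is a finite system of polynomial conditions over $\mathbb Z$ with a real solution. By Tarski's transfer principle for real closed fields, it has a solution in real algebraic numbers. That solution satisfies the same hypotheses and has the same sensitive blocks. We may therefore assume that $u$ takes values in a number field $\mathbb K\subset\mathbb R$.

Let $F(y)=\lambda(u(y))$, which has finitely many nonzero coordinate functions. Applying $\log|\cdot|_\nu$ to (5) shows that each has degree at most $r$. Choose $x$ to maximize $\|F(x)\|_1$, and call the maximum $\rho$.

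**Case 1: $\rho\ge6$.** By Lemma 2, every sensitive block at $x$ changes $F$ by at least $\rho/2-2\log2\ge\rho/4$. By Lemma 1, there are at most $512r^4$ disjoint sensitive blocks.

**Case 2: $\rho<6$.** Let $U$ be the set of values $t$ of $u$ with $\|\lambda(t)-F(x)\|_1<1/100$. Then $u(x)\in U$, and $|U|\le7$ by Lemma 3. Call a block $B$ *far* if $u(x^B)\notin U$. By Lemma 1, there are at most $32\cdot600^2r^4$ disjoint far blocks.

The function
$$
q=\prod_{t\in U}(\log u-\log t)
$$
has degree at most $7r$ and vanishes exactly where $u\in U$. Let $B$ be an inclusion-minimal far block. On the subcube through $x$ with free coordinates $B$, the function $q$ is nonzero only at $x^B$. This restriction has degree $|B|$, so $|B|\le7r$.

Let $Z$ be the union of a maximal disjoint family of minimal far blocks. Then $|Z|\le224\cdot600^2r^5$. Every far block contains a minimal one and hence meets $Z$. Thus $u$ takes values in $U$ on the subcube $\{y:y_Z=x_Z\}$. On this subcube, the indicator of $u(y)=u(x)$ equals
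$$
\prod_{t\in U\setminus\{u(x)\}}\frac{\log u(y)-\log t}{\log u(x)-\log t},
$$
which has degree at most $6r$. Apply Lemma 1 to this indicator with both the norm bound and $\delta$ equal to one. In any disjoint family of sensitive blocks at $x$, at most $32(6r)^4$ avoid $Z$, and at most $|Z|$ meet it. The total is less than $10^8r^5$. ∎

### B.5 Proof of Theorem 1

We use the degree reduction argument of Nisan and Smolensky. Suppose $k=\deg\log u\ge1$, and take $x$ from Lemma 4. Let $T$ index a nonzero term of $\log u$ of degree $k$. Fixing the variables outside $T$ leaves its coefficient unchanged. Hence $u$ is not constant on the subcube through $x$ with free coordinates $T$, and $T$ contains a sensitive block at $x$.

A maximal disjoint family of such sets $T$ therefore has at most $10^8r^5$ members. Its union has at most $10^8r^6$ variables and meets every term of degree $k$. Query these variables. Whatever the answers, the restricted function satisfies the hypotheses with the same $r$, and its logarithm has degree at most $k-1$. After at most $r$ such rounds it is constant. ∎

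### B.6 Proof of Lemma 5

Every term of $\psi(A)$ that involves a variable in $I(A)$ has degree at most $d+1$. After fixing the variables outside $I(A)$, both $A$ and $\psi(A)$ therefore have degree at most $d+1$. For $u=e^A/(1+e^A)$ we have $\log u=A-\psi(A)$ and $\log(1-u)=-\psi(A)$. Theorem 1 bounds the depth of the restriction of $u$, and hence of $A$, by $Q_d$.

A decision tree must query every coordinate whose flip changes the value at the given input. So at every point of the full cube, $\partial_iA\neq0$ for at most $Q_d$ indices $i\in I(A)$.

On the other hand, each such $\partial_iA$ is a nonzero polynomial of degree at most $d-1$. If $T$ indexes one of its terms of highest degree, it is nonzero somewhere on every subcube with free coordinates $T$. Thus it is nonzero on at least a fraction $2^{1-d}$ of the cube. Averaging gives $|I(A)|\,2^{1-d}\le Q_d$. ∎

### B.7 Proof of Theorem 2

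Let $A=L_{v|S}$. Setting $x_v=0$ in (3) shows that every $d$-reversible parent lies in $I(A)$. Lemma 5 gives the upper bound.

For the example, label the $2^d-1$ internal nodes of a complete binary decision tree of depth $d$ with distinct variables, indexed by $S$. Let $g$ be the last bit read, which depends on all these variables. Take $X_S$ uniform and $P(X_v=1\mid x_S)=(1+g(x_S))/3$. Then $\log P_{S\cup\{v\}}$ has depth at most $d+1$. Hence $L_{v|S}$ and every $L_{i|(S\setminus\{i\})\cup\{v\}}$ have degree at most $d$. Since $L_{i|S\setminus\{i\}}=0$, all the parents are $d$-reversible. ∎

### B.8 Proof of Theorem 3

The first two inequalities are immediate. Suppose $D(P)\le d$, and let $A=L_{v|S}$. Every parent is $d$-reversible, so $\mathrm{PA}(v|S)=I(A)$. Lemma 5 gives both upper bounds.

For the example, define
$$
\phi_0(z)=z,\qquad\phi_1(z)=1-z,\qquad\phi_*(z)=2z-1 .
$$
Interpret evaluation at the symbol $*$ as averaging over $z\in\{0,1\}$. For $a,b\in\{0,1,*\}$, we then have $\phi_a(b)=0$ exactly when $a=b$.

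Let $n=\lfloor(3/2)^N\rfloor$, and choose independent uniform words $w_1,\dots,w_n\in\{0,1,*\}^N$. Call $i$ *active* at $\omega\in\{0,1,*\}^N$ if $w_i$ and $\omega$ differ in every coordinate. The probability that at least $q$ indices are active at a given $\omega$ is at most
$$
\binom nq(2/3)^{Nq}\le1/q!.
$$
Let $q$ be the least integer with $q!>3^N$, so that $q=O(N/\log N)$. By a union bound, we can fix the words so that fewer than $q$ indices are active at every $\omega$.

Take variables $z\in\{0,1\}^N$, $s\in\{\pm1\}^n$, and $y\in\{\pm1\}$, where signs are recoded bits. Define
$$
P(z,s,y)=2^{-(N+n+1)}\Big(1+\frac y{2n}\sum_{i=1}^ns_i\prod_{j=1}^N\phi_{w_i(j)}(z_j)\Big).
$$
This is a positive distribution. The regression of $y$ on all other variables depends on every $s_i$, so $\Delta(P)\ge n$.

A marginal that omits $y$ is uniform. In a marginal that retains $y$, put $\omega_j=z_j$ if $z_j$ is retained, and $\omega_j=*$ otherwise. The $i$th summand survives only if $s_i$ is retained and $i$ is active at $\omega$. We can therefore compute the marginal probability by querying the retained $z_j$, then $y$, and then fewer than $q$ of the $s_i$. Every log marginal has depth at most $N+q$, and so $D(P)\le N+q$. ∎

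### B.9 Proof of Theorem 4

We may assume $p>k$. Generate $\pi$ by choosing a uniform ordering $\tau$ of the nodes other than $v$, and inserting $v$ after the first $t$ of them. Here $t$ is independent of $\tau$ and uniform on $\{0,\dots,p-1\}$. Let $S_t$ be the set of the first $t$ nodes of $\tau$. If $\mathrm{PA}(v|S_t)$ is nonempty, let $i$ be its last element in $\tau$, at position $t'\le t$. Put $g=\lceil p\log k/k\rceil$.

**The main event.** Let $E$ be the event that $\operatorname{ord}(\pi)\le d$, the parent $i$ exists and is not $d$-reversible, and $t-t'<g$. Fix $\tau$, and consider the largest $t$ for which $E$ holds, if there is one.

The set $R=S_{t'-1}$ is admissible for $i$. The regression $L_{i|R}$ occurs in $\pi$, so it has degree at most $d$. Since $i$ is not reversible, $\deg L_{i|R\cup\{v\}}>d$. This second regression occurs whenever $v$ is inserted before $i$. Hence all insertion positions for which $E$ holds lie in $\{t',\dots,t\}$, and there are at most $g$ of them. Therefore
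$$
\Pr(E)\le g/p\le(\log k+1)/k. \tag{6}
$$

**Part 1.** Condition on $t$ and the set $S_t$, and suppose $L_{v|S_t}$ has degree at most $d$ and at least $k$ parents. The parents and the reversible parents are now fixed, while the ordering within $S_t$ is uniform. By Theorem 2, the last parent is reversible with probability at most $J_d/k$.

The event $t-t'\ge g$ requires $t>g$ and all parents to lie in the first $t-g$ positions. Its probability is at most $(1-g/t)^k\le e^{-gk/p}\le1/k$. Adding these two bounds to (6) proves part 1.

**Part 2.** Let $n$ be the number of the $k$ given variables that precede $v$. Each of these is a parent of $v$, and $n$ is uniform on $\{0,\dots,k\}$. In particular, $\Pr(n=0)\le1/k$.

Conditioning on $S_t$ as above, the probability that $n\geq1$, $\deg L_{v|S_t}\le d$, and $i$ is reversible is at most
$$
\frac1{k+1}\sum_{j=1}^k\frac{J_d}j\le\frac{J_d(1+\log k)}k .
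$$
If $t-t'\ge g$, none of the $k$ variables occupies the $g$ positions immediately before $v$. Conditional on any $t>g$, this has probability at most $(1-g/(p-1))^k\le1/k$. Adding these three bounds to (6) proves part 2. ∎

### B.10 Proof of Corollary 1

Write $J=J_d$. Let $\mu_i(A)$ be the largest magnitude of a coefficient $(\psi(A))_T$ with $i\in T$ and $|T|>d+1$, or zero if there is no such $T$.

Consider the polynomials $A$ of degree at most $d$ in $d(J+1)$ variables, with coefficients in $[-\beta,\beta]$, whose first $J+1$ variables are strong. They form a compact set. On this set the continuous function $\max_{i\le J+1}\mu_i(A)$ is positive by Lemma 5. Call its minimum $2c$.

Now take any $J+1$ strong parents of $A=L_{v|S}$. For each, choose a term that makes it strong, and let $W$ be the set of variables in these terms. Then $|W|\le d(J+1)$. Setting the other variables to zero preserves all coefficients of $A$ and $\psi(A)$ indexed by subsets of $W$. After relabeling and adding unused variables, the restriction belongs to the compact set above. So one of the chosen parents has $\mu_i(A)\ge2c$.

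Thus all but at most $J$ strong parents satisfy $\mu_i(A)\geq2c$. For each of them, $\partial_i\psi(A)$ has a term of degree greater than $d$ with coefficient of magnitude at least $2c$. Comparing this coefficient on the two sides of (3) proves the claim. ∎

### B.11 Proof of Corollary 2

We use the moralization criterion of Lauritzen et al. (1990). Together with faithfulness, it says that $i\in S$ belongs to $\mathrm{PA}(v|S)$ exactly when a path avoiding $S\setminus\{i\}$ joins $v$ to $i$ in the moral graph of the smallest ancestral set containing $S\cup\{v\}$. That graph is a subgraph of $H$. Hence $\mathrm{PA}(v|S)\subseteq\Gamma(C)$, where $C$ is the component of $v$ in $H-S$. This proves $\Delta(P)\le\ell(H)$.

Conversely, let $C$ attain $\ell(H)$. Suppose $|C|\ge2$ and $C$ contains a sink $c$ of the DAG. The neighbors of $c$ in $H$ form a clique that meets $C$. Then $C\setminus\{c\}$ is connected and its boundary contains $\Gamma(C)\cup\{c\}$, contradicting maximality. So $C$ is a singleton or contains no sink.

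Pick $v\in C$ and put $S=[p]\setminus C$. The set $S\cup\{v\}$ contains every sink, so its ancestral closure is $[p]$. The criterion gives $\mathrm{PA}(v|S)=\Gamma(C)$, and hence $\Delta(P)=\ell(H)$.

For part 1, Theorem 3 gives $\ell(H)\le J_d$, which bounds the degrees. A connected graph on at least two vertices, with $s$ vertices of degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves (Bankevich and Karpov, 2011, Theorem 1). In a component with at least three vertices, the internal vertices of this tree form a connected set whose boundary is the set of leaves. Thus $s\le4J_d$. Smaller components satisfy this bound trivially.

For part 2, a connected set $C$ spans at least $|C|-1$ edges. Therefore
$$
|\Gamma(C)|\le2+\sum_{c\in C}(\deg_Hc-2)\le s^2+2,
$$
and $D(P)\le\Delta(P)=\ell(H)$ completes the proof. ∎

## C Supplementary Technical Details and Examples

### C.1 The first-order case

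Let $d=1$, and suppose $A$ is affine and depends on at least four variables. Choose any three of them, $i,j,k$, and let $a,b,c\ne1$ be the exponentials of their coefficients. Let $z=e^A$ at $x_i=x_j=x_k=0$. Then $\partial_i\partial_j\partial_k\psi(A)$ vanishes exactly when
$$
(1+abcz)(1+az)(1+bz)(1+cz)-(1+z)(1+abz)(1+acz)(1+bcz)=0 .
$$
The left side equals $z(a-1)(b-1)(c-1)(1-abcz^2)$, which has one positive root. Flipping a fourth variable changes $z$, so the third difference cannot vanish identically. Thus $I(A)$ is empty. It follows that $|I(A)|\le3$ for every affine $A$.

### C.2 Two opposite first-order representations

This example uses the idea of complementary priors (Hinton et al., 2006). Let $Y$ be a uniform bit. Given $Y$, let $U_1,\dots,U_m$ be independent, each equal to $Y$ with probability $2/3$. The regression of $Y$ on $U$ is $\sum_j(2u_j-1)\log2$.

Draw $Y'$ from this conditional distribution, independently of $Y$ given $U$. The joint distribution is symmetric in $Y$ and $Y'$. Hence the orderings $(Y,U,Y')$ and $(Y',U,Y)$ both have order one. Their graphs are $Y\to U_j\to Y'$ and $Y'\to U_j\to Y$, for $j\in[m]$, and each has a node with $m$ parents.

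### C.3 Faithfulness in Corollary 2

Consider
$$
P\propto\prod_{j=1}^m\exp\big(y_{j-1}a_jb_j+y_j(1-a_j)(1-b_j)\big).
$$
Its undirected dependence graph is connected, and $y_1,\dots,y_{m-1}$ have degree four. This graph is contained in the moral graph of every DAG to which $P$ is Markov.

Nevertheless, $D(P)\le3$. Summing the $j$th factor over $b_j$ gives
$$
(1+e^{y_{j-1}})^{a_j}(1+e^{y_j})^{1-a_j},
$$
and summing over $a_j$ is symmetric. Summing over both gives a function of $(y_{j-1},y_j)$. So if $c_j$ denotes the retained part of $(a_j,b_j)$, the sequence $y_0,c_1,y_1,\dots,c_m,y_m$, with empty blocks omitted, is a Markov chain. It remains one after any of the $y_j$ are removed. Every marginal is therefore a product of factors on at most four variables.
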